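\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{construction}{Construction}

\begin{document}

\title{Short Proofs of the Two-Neighbor\\ Capacity Theorems for Rank Modulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Buzaglo and Yaakobi analyzed two constraints on permutations that limit inter-cell interference in flash memories. The \emph{two-neighbor $k$-constraint} forbids an entry to differ by more than $k$ from both of its neighbors. The \emph{asymmetric} constraint only forbids it to lie more than $k$ below both. For length $n$ and $k=\lceil n^{\epsilon}\rceil$, $0\le\epsilon\le1$, they found the capacities to be $(1+\epsilon)/2$ and $1$. They also found the capacities under an additional minimum distance requirement in the inversion metric.

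We give short, self-contained proofs of all these formulas. For the first constraint, we interleave two permutations that agree after rounding and count them by the Cauchy--Schwarz inequality. For the second, we encode an arbitrary function as a list of increasing blocks. Rounding also gives the upper bounds for error-correcting codes, and all ranges of the distance are treated at once.
\end{abstract}

\section{Introduction}

A flash memory stores data as electric charge in an array of cells, and it is hard to bring a cell to an exact charge level. The \textbf{\emph{rank modulation}} scheme~\cite{JMSB09} avoids this task by using only the order of the levels, so that $n$ cells store a permutation of length $n$. The order can still be disturbed by inter-cell interference, in which highly charged cells raise the level of a cell next to them~\cite{LHC02}.

Sala and Dolecek~\cite{SD13} addressed this effect by requiring all adjacent entries of the permutation to differ by at most $k$. For $k=\lceil n^{\epsilon}\rceil$, $0\le\epsilon\le1$, their constraint has capacity $\epsilon$. Buzaglo and Yaakobi~\cite{BY14} studied two weaker requirements: the two-neighbor constraint, whose proposal they attribute to Sala and Dolecek, and an asymmetric variant. Their main result is that the respective capacities are $(1+\epsilon)/2$ and $1$. Building on methods of Barg and Mazumdar~\cite{BM10}, they extended it to codes with minimum inversion distance $\lceil n^{\epsilon_2}\rceil$, $0\le\epsilon_2\le2$.

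In this paper the main result and its extension are proved by simpler means, over the whole range of parameters. There are three simplifications.
\begin{enumerate}
\item The asymmetric code of~\cite{BY14} produces the same permutation in several ways. Its analysis classifies codewords by their valleys, bounds the multiplicities, and estimates Stirling numbers of the second kind. We replace all of this by one injection from a set of size $r^{n-2r}$.
\item The symmetric code of~\cite{BY14} is built from multi-permutations, for odd $k$ with $k+1$ dividing $n$. We use one construction for all $n$ and $k$. For the constraint alone the gain is modest, since the original argument is already short. The point is that our construction also preserves distance, so it attains the capacity with error correction as well.
\item The treatment of error correction in~\cite{BY14} has three cases, the last of which is not written out there. It uses the Diaconis--Graham inequality~\cite{DG77}, quoted estimates for Kendall balls, and bounds on Manhattan balls within the constrained space. We need no case distinction, no second metric, and no constrained balls. The only ball estimate is one binomial coefficient.
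\end{enumerate}
These comparisons refer to~\cite{BY14}. There is also a journal version~\cite{BY16}, of which only the abstract was available to us.

Several ingredients are borrowed. From~\cite{BY14} we keep three ideas: filling pairs of adjacent positions from a common interval of values, protecting each valley by two consecutive small values, and exploiting the fact that about half of the adjacent differences must be small. Interleaving of shorter permutations was used for the Ulam metric in~\cite{FSM13} and for balanced codes in~\cite{GM16}. Our rounding map is the block-sorting quantizer of Wang, Mazumdar, and Wornell~\cite{WMW15} in other notation. The greedy bound and the count of a ball by inversion vectors are standard; see~\cite{BM10,JSB10}. Our contribution is to combine these tools so that the harder counts are no longer needed.

Section~\ref{sec:def} fixes the notation. Sections~\ref{sec:sym} and~\ref{sec:asym} compute the capacities of the symmetric and asymmetric constraints, and Section~\ref{sec:ecc} adds error correction.

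\section{Definitions and Notations}\label{sec:def}

Write $[n]=\{1,\ldots,n\}$, and let $S_n$ be the set of permutations $\sigma=[\sigma(1),\ldots,\sigma(n)]$ of $[n]$. Throughout, $n\ge2$ and $1\le k\le n$ are integers, logarithms are binary, and the constants in $O(\cdot)$ are absolute.

\begin{definition}
A sequence of integers $(x_1,\ldots,x_n)$ satisfies the \textbf{two-neighbor $k$-constraint} if
\[
\min\{|x_{i-1}-x_i|,\,|x_{i+1}-x_i|\}\le k\quad\text{for } 1<i<n.
\]
The permutations in $S_n$ with this property form the set $A_{n,k}$.
\end{definition}

\begin{definition}\label{def:asym}
The sequence satisfies the \textbf{asymmetric two-neighbor $k$-constraint} if
\[
\min\{x_{i-1}-x_i,\,x_{i+1}-x_i\}\le k\quad\text{for } 1<i<n.
\]
The permutations in $S_n$ with this property form the set $B_{n,k}$.
\end{definition}

For $0\le\epsilon\le1$ and $k=\lceil n^\epsilon\rceil$, the \textbf{capacities} are
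\[
C(\epsilon)=\lim_{n\to\infty}\frac{\log|A_{n,k}|}{\log n!},\quad
\widetilde C(\epsilon)=\lim_{n\to\infty}\frac{\log|B_{n,k}|}{\log n!}.
\]
The proofs will show that these limits, and those of Section~\ref{sec:ecc}, exist. Since $(n/e)^n\le n!\le n^n$, the denominators may be replaced by $n\log n$. We always write $m=\lfloor n/2\rfloor$, and note that
\begin{equation}\label{eq:m}
m\ge n/3,\qquad m!\ge (m/e)^m\ge (n/9)^m .
\end{equation}

For a positive integer $t$, the \textbf{rounding} of $\sigma\in S_n$ is the word
\[
Q_t(\sigma)=\big(\lceil\sigma(1)/t\rceil,\ldots,\lceil\sigma(n)/t\rceil\big)
\]
over the alphabet $\{1,\ldots,\lceil n/t\rceil\}$.

\section{The Two-Neighbor Constraint}\label{sec:sym}

We first construct many constrained permutations and then give a matching upper bound. The construction starts from an arbitrary set $\cD\subseteq S_m$. In this section $\cD$ will be all of $S_m$, and in Section~\ref{sec:ecc} it will be an error-correcting code.

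\begin{construction}\label{con:sym}
For $\alpha,\beta\in S_m$, let $\alpha*\beta\in S_n$ be
\[
[2\alpha(1)-1,\,2\beta(1),\,\ldots,\,2\alpha(m)-1,\,2\beta(m)],
\]
followed by the entry $n$ if $n$ is odd. For $\cD\subseteq S_m$ and $h=\lceil k/2\rceil$, put
\[
\cD^*=\{\alpha*\beta:\ \alpha,\beta\in\cD,\ Q_h(\alpha)=Q_h(\beta)\}.
\]
\end{construction}

For example, take $n=8$ and $k=3$, so that $h=2$. Both $\alpha=[3,1,2,4]$ and $\beta=[4,2,1,3]$ round to $(2,1,1,2)$, and $\alpha*\beta=[5,8,1,4,3,2,7,6]$.

\begin{lemma}\label{lem:sym}
For every $\cD\subseteq S_m$ we have $\cD^*\subseteq A_{n,k}$ and
\[
|\cD^*|\ge\max\Big\{|\cD|,\ |\cD|^2\Big(\frac{k}{2n}\Big)^{m}\Big\}.
\]
\end{lemma}
\begin{proof}
If $Q_h(\alpha)=Q_h(\beta)$, then $|\alpha(i)-\beta(i)|\le h-1$. So the entries of $\alpha*\beta$ in positions $2i-1$ and $2i$ differ by at most $2h-1\le k$. Every position less than $n$ lies in such a pair, and hence $\alpha*\beta\in A_{n,k}$.

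Distinct pairs $(\alpha,\beta)$ give distinct permutations. Thus $|\cD^*|=\sum_w N_w^2$, where $N_w$ counts the elements of $\cD$ with rounding $w$. This sum is at least $\sum_w N_w=|\cD|$. It has at most $\lceil m/h\rceil^m\le\lceil n/k\rceil^m\le(2n/k)^m$ terms, so the Cauchy--Schwarz inequality gives the second bound.
\end{proof}

The upper bound is stated for words, so that it will also apply to rounded permutations.

\begin{lemma}\label{lem:words}
For positive integers $q$ and $s$, at most $q^2(6qs)^{n/2}$ words in $[q]^n$ satisfy the two-neighbor $s$-constraint.
\end{lemma}
\begin{proof}
Choose $x_1$, then the pairs $(x_2,x_3),(x_4,x_5),\ldots$ in turn, and finally $x_n$ if it is left over. In a pair $(x_i,x_{i+1})$, at least one entry is within $s$ of its predecessor, by the constraint at $i$. So each of the at most $n/2$ pairs has at most $2q(2s+1)\le6qs$ choices. The unpaired entries have at most $q^2$ choices in total.
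\end{proof}

\begin{theorem}\label{thm:sym}
$C(\epsilon)=(1+\epsilon)/2$ for every $0\le\epsilon\le1$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:sym} with $\cD=S_m$ and Lemma~\ref{lem:words} give
\[
(m!)^2\Big(\frac k{2n}\Big)^m\le|A_{n,k}|\le n^2(6nk)^{n/2}.
\]
By~\eqref{eq:m}, the left side is at least $(nk/162)^m$. Therefore $\log|A_{n,k}|=\frac n2\log(nk)+O(n)$. Now put $k=\lceil n^\epsilon\rceil$ and divide by $n\log n$.
\end{proof}

\section{The Asymmetric Two-Neighbor Constraint}\label{sec:asym}

Since $B_{n,1}\subseteq B_{n,k}\subseteq S_n$, it suffices to find enough permutations in $B_{n,1}$. We open $r$ blocks with the $2r$ smallest values and let every other value choose its block freely.

\begin{construction}\label{con:asym}
Let $r$ be an integer with $1\le r\le n/2$, and let $f:[n]\setminus[2r]\to[r]$ be any function. Let $L_j$ be the list of the elements of $f^{-1}(j)$ in increasing order; it may be empty. Put
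\[
\sigma_f=[\,1,2,L_1,\ 3,4,L_2,\ \ldots,\ 2r-1,2r,L_r\,].
\]
\end{construction}

For example, if $n=11$, $r=3$, and $f$ maps $7,8,9,10,11$ to $2,1,2,2,1$, then $\sigma_f=[1,2,8,11,3,4,7,9,10,5,6]$.

\begin{lemma}\label{lem:asym}
$|B_{n,1}|\ge r^{\,n-2r}$ for every integer $1\le r\le n/2$.
\end{lemma}
\begin{proof}
Each block $(2j-1,2j,L_j)$ is increasing. Its first entry has a right neighbor that is larger by exactly $1$, and each of its other entries has a smaller left neighbor. Hence $\sigma_f\in B_{n,1}$. The lists $L_j$, and with them $f$, can be read off from $\sigma_f$. There are $r^{n-2r}$ functions $f$.
\end{proof}

\begin{theorem}\label{thm:asym}
$\widetilde C(\epsilon)=1$ for every $0\le\epsilon\le1$.
\end{theorem}
\begin{proof}
For $n\ge4$, take $r=\lfloor n/\log n\rfloor$. Then
\[
\log|B_{n,k}|\ge(n-2r)\log r=(1-o(1))\,n\log n,
\]
while $|B_{n,k}|\le n!$.
\end{proof}

\begin{remark}
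Definition~\ref{def:asym} agrees with Definition~2 of~\cite{BY14}. The abstract of that paper has $<k$ in place of $\le k$. For $k\ge2$ this only shifts $k$ by one, and the same proof applies. For $k=1$ the strict version admits only the $2^{n-1}$ unimodal permutations, so it has capacity $0$.
\end{remark}

\section{The Capacity of Error-Correcting Constrained Codes}\label{sec:ecc}

The \emph{inversion distance} $d_I(\sigma,\pi)$ is the Kendall $\tau$ distance between $\sigma^{-1}$ and $\pi^{-1}$, that is, the least number of exchanges of adjacent entries that turn the list $\sigma^{-1}$ into the list $\pi^{-1}$. We use the classical formula
\begin{equation}\label{eq:inv}
d_I(\sigma,\pi)=|\{(i,j):\sigma(i)<\sigma(j),\ \pi(i)>\pi(j)\}|.
\end{equation}
It holds because the right side counts the pairs that the two lists order differently. One exchange reverses exactly one pair, and until the lists agree some adjacent pair is in the wrong order.

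A \emph{$d$-code} is a set of permutations in which distinct elements have inversion distance at least $d$. Let $E(n,k,d)$ and $\widetilde E(n,k,d)$ be the largest sizes of $d$-codes in $A_{n,k}$ and $B_{n,k}$, respectively. For $k=\lceil n^{\epsilon_1}\rceil$ and $d=\lceil n^{\epsilon_2}\rceil$, where $0\le\epsilon_1\le1$ and $0\le\epsilon_2\le2$, put
\[
C(\epsilon_1,\epsilon_2)=\lim_{n\to\infty}\frac{\log E(n,k,d)}{\log n!},
\]
and define $\widetilde C(\epsilon_1,\epsilon_2)$ from $\widetilde E$ in the same way.

We need two facts about the metric. Neither involves the constraints.

\begin{lemma}\label{lem:metric}
Let $\ell$ and $d$ be positive integers and $t=\lceil d/\ell\rceil$.
\begin{enumerate}
\item[(a)] The map $Q_t$ is injective on every $d$-code in $S_\ell$.
\item[(b)] Every $X\subseteq S_\ell$ contains a $d$-code of size at least $|X|/(6t)^\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
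(a) Suppose that $Q_t(\sigma)=Q_t(\pi)$. Two positions with different rounded values are ordered alike by $\sigma$ and $\pi$, and each position shares its rounded value with at most $t-1$ others. By~\eqref{eq:inv}, $d_I(\sigma,\pi)\le \ell(t-1)<d$.

(b) Fix $\sigma\in S_\ell$ and write $p_j=\sigma^{-1}(j)$. For $\pi\in S_\ell$, let $v_j$ be the number of $i<j$ with $\pi(p_i)>\pi(p_j)$. The number $v_j$ gives the rank of $\pi(p_j)$ among $\pi(p_1),\ldots,\pi(p_j)$, so $(v_1,\ldots,v_\ell)$ determines $\pi$. The $v_j$ are nonnegative integers, and their sum is $d_I(\sigma,\pi)$ by~\eqref{eq:inv}. Hence the number of permutations within distance $d$ of $\sigma$ is at most
\[
\binom{\ell+d}{\ell}\le\Big(\frac{e(\ell+d)}{\ell}\Big)^\ell\le(6t)^\ell .
\]
Now repeatedly select an element of $X$ and delete all elements within distance $d$ of it, until none remain. The selected elements form the required code.
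\end{proof}

With these facts, the proof of Theorem~\ref{thm:sym} extends to every distance.

\begin{theorem}\label{thm:ecc}
Let $1\le k\le n$, $1\le d\le n^2$, and $t=\lceil d/n\rceil$. Put $M=\max\{n/t,\ nk/t^2\}$. Then
\[
\log E(n,k,d)=\frac n2\log M+O(n).
\]
\end{theorem}
\begin{proof}
By~\eqref{eq:m}, $\lceil d/m\rceil\le3t$. So Lemma~\ref{lem:metric}(b) provides a $d$-code $\cD\subseteq S_m$ with
\[
|\cD|\ge\frac{m!}{(18t)^m}\ge\Big(\frac n{ct}\Big)^m,\qquad c=162.
\]
Counting in~\eqref{eq:inv} only the pairs of positions of equal parity shows that
\[
d_I(\alpha*\beta,\alpha'*\beta')\ge d_I(\alpha,\alpha')+d_I(\beta,\beta').
\]
Thus $\cD^*$ is also a $d$-code, and by Lemma~\ref{lem:sym},
\[
E(n,k,d)\ge\Big(\max\Big\{\frac n{ct},\frac{nk}{2c^2t^2}\Big\}\Big)^m
\ge\Big(\frac M{2c^2}\Big)^m .
\]

For the upper bound, let $q=\lceil n/t\rceil$ and $s=\lceil k/t\rceil$. Since $t\le n$, we have $q\le 2n/t$. Also $s\le2\max\{1,k/t\}$, and so $qs\le4M$. Two values that differ by at most $k\le st$ have rounded values that differ by at most $s$. Hence $Q_t$ maps $A_{n,k}$ to words in $[q]^n$ that satisfy the two-neighbor $s$-constraint. By Lemmas~\ref{lem:metric}(a) and~\ref{lem:words},
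\[
E(n,k,d)\le q^2(6qs)^{n/2}\le n^2(24M)^{n/2}.
\]
As $1\le M\le n^2$, both bounds have logarithm $\frac n2\log M+O(n)$.
\end{proof}

\begin{cor}
For $0\le\epsilon_1\le1$ and $0\le\epsilon_2\le2$,
\[
C(\epsilon_1,\epsilon_2)=
\begin{cases}
\frac{1+\epsilon_1}{2},&0\le\epsilon_2\le1,\\[2pt]
\frac{3+\epsilon_1}{2}-\epsilon_2,&1<\epsilon_2\le1+\epsilon_1,\\[2pt]
1-\frac{\epsilon_2}{2},&1+\epsilon_1<\epsilon_2\le2.
\end{cases}
\]
\end{cor}
\begin{proof}
Here $\log t/\log n$ tends to $\delta=\max\{0,\epsilon_2-1\}$. Theorem~\ref{thm:ecc} gives $C(\epsilon_1,\epsilon_2)=\frac12\max\{1-\delta,\ 1+\epsilon_1-2\delta\}$, which is the stated formula.
\end{proof}

The asymmetric constraint requires no further construction.

\begin{theorem}
For $0\le\epsilon_1\le1$ and $0\le\epsilon_2\le2$,
\[
\widetilde C(\epsilon_1,\epsilon_2)=\min\{1,\ 2-\epsilon_2\}.
\]
\end{theorem}
\begin{proof}
With $t=\lceil d/n\rceil\le n$, the two parts of Lemma~\ref{lem:metric} give
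\[
\frac{|B_{n,k}|}{(6t)^n}\le\widetilde E(n,k,d)\le\lceil n/t\rceil^n\le\Big(\frac{2n}t\Big)^n .
\]
Take logarithms and divide by $n\log n$. By Theorem~\ref{thm:asym}, both ends tend to $1-\max\{0,\epsilon_2-1\}$.
\end{proof}

\begin{remark}
In passing to the limit we used only that $\log k/\log n$ and $\log d/\log n$ converge. Moreover, a value $k>n$ may be replaced by $n$, and a value $d>n^2$ by $n^2$, without changing the codes. All four capacity formulas therefore hold for any positive integers $k=\Theta(n^{\epsilon_1})$ and $d=\Theta(n^{\epsilon_2})$ with exponents in the stated ranges.
\end{remark}

\end{document}
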